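# The Universal $l_\infty$-Solution: Fibonacci Growth and a Sharp Hölder Exponent

Claude

*Autonomous unpublished manuscript*

Let $K\subseteq\mathbb R^p$ be join-closed and invariant under diagonal translations. Chepoi and Fichet (2000) select one best $l_\infty$-consensus of a bounded set $A\subseteq K$ by passing repeatedly to Chebyshev centers. They show that at most $p$ steps leave a single *universal solution* $w(A)$. We prove that the worst-case number of steps is exactly the dimension $d$ of $K$, and that the Lipschitz constant of $w$ is at most twice the Fibonacci number $F_d$. For ultrametrics on $n$ points this constant has order $\varphi^n$, where $\varphi$ is the golden ratio, already for the consensus of two ultrametrics. Uniformly in $n$, the modulus of continuity of $w$ on ultrametrics with values in $[0,1]$ has order exactly $\delta^\alpha$, where $\alpha=\log 2/\log(1+\sqrt5)=0.590\ldots$. The upper estimate holds for sets of bounded diameter in every hyperconvex metric space. For the ultrametrics of a loopless matroid of rank $d$, the Lipschitz constant is $1$ if the matroid is modular and has order $\varphi^d$ otherwise.

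## 1. INTRODUCTION

A best $l_\infty$-approximation is seldom unique, so a fitting method needs a rule for choosing among the optimal solutions. Consider the consensus problem: given a bounded subset $A$ of a set $K\subseteq\mathbb R^p$, find $z\in K$ minimizing $\sup_{a\in A}\|z-a\|$. For $K$ join-closed and invariant under diagonal translations, Chepoi and Fichet (2000, Section 4) proposed the following rule. Take the set of optimal solutions, keep those of its elements that are optimal consensuses of this set, and repeat. By their Proposition 3, one point remains after at most $p$ steps. They call it the universal solution.

Isotonic functions provide a reassuring example. There the universal solution is the mean of $\inf A$ and $\sup A$, so an error $\delta$ in the data moves it by at most $\delta$. The rule was also proposed for convex functions, for ultrametrics, and for trees with fixed distances to a base point. We shall see that in all three cases it is exponentially ill-conditioned in the worst case.

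In numerical taxonomy, the non-uniqueness of $l_\infty$-nearest ultrametrics was studied by Bernstein and Long (2017). Ardila (2004) and Bernstein (2020) extended the subdominant method to matroids. In metric geometry, iterated centers go back to Brodskii and Milman (1948), and they yield fixed points and circumcenters in injective, or hyperconvex, spaces (Lang, 2013; Haettel, 2023, Theorem 7.1). The closest stability results that we know concern a single step. The set of Chebyshev centers is a $2$-Lipschitz function of the data in $l_\infty^p$ (Ivanshin and Sosov, 2006) and, with a sharp constant, in hyperconvex spaces (Wiśnicki and Wośko, 2016). Losing a factor $2$ at every step would give the Lipschitz constant $2^p$ and the Hölder exponent $1/2$. The latter is also the exponent for Chebyshev centers in Hilbert space (Szeptycki and Van Vleck, 1982).

In this paper we find the true rates. Section 2 replaces $p$ by $\dim K$ and shows that the optimal Lipschitz constant for $k$ steps, over all hyperconvex spaces, is exactly $2F_k$. Section 3 gives matching lower bounds for the universal solution itself. In our examples, moving one outlier by an exponentially small amount creates a cluster among four other points. Section 4 shows that modularity of the lattice $K$ rules out this behavior, and classifies the matroid case. It also gives a nonexpansive optimal rule for every $K$.

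## 2. GENERAL RESULTS

Throughout, $\|\cdot\|$ is the $l_\infty$-norm, the symbols $\le,\vee,\wedge$ are understood pointwise, and $x+t$ means $x+t\mathbf 1$. We write $H$ for the Hausdorff distance. The Fibonacci numbers start with $F_1=F_2=1$ and satisfy $\varphi^{k-2}\le F_k\le\varphi^{k-1}$.

A *reference set* is a nonempty $K\subseteq\mathbb R^p$ such that $K+t=K$ for all $t$, and $K$ contains the supremum of each of its nonempty subsets that is bounded above. Every $x\in\mathbb R^p$ has a *subdominant* $x_*$, the greatest element of $K$ below $x$. The map $x\mapsto x_*$ is isotone and commutes with diagonal translations, so it is nonexpansive. The set $K$ is a lattice with join $\vee$ and meet $x\sqcap y=(x\wedge y)_*$.

We define $\dim K$ as the largest number of coordinates on which the projection of $K$ has nonempty interior. For a finite union of polyhedra this is the usual dimension. Repeating or permuting coordinates, or shifting $K$ by a fixed vector, has no effect on what follows.

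For nonempty bounded $B\subseteq K$, let $C(B)$ be the set of points of $K$ within distance $\frac12\operatorname{diam}B$ of every point of $B$. Given a nonempty bounded $A\subseteq K$, put
$$S_0=A,\qquad S_1=C(A),\qquad S_{k+1}=S_k\cap C(S_k)\ \ (k\ge1),\qquad r_k=\tfrac12\operatorname{diam}S_k. \tag{1}$$

We recall how Chepoi and Fichet compute these sets. A *pair* $(u,v)$ consists of elements $u\le v$ of $K$. Its *gap* is $g=v-u$, its *width* is $\|g\|$, and $[u,v]=\{z\in K:u\le z\le v\}$. Call $\theta$ *admissible* if $\theta\ge\|g\|/2$. For such $\theta$ define the *fold*
$$T_\theta(u,v)=\bigl(u\vee(v-\theta),\ v\sqcap(u+\theta)\bigr).$$
Each of $u$, $v-\theta$ lies below each of $v$, $u+\theta$. So the fold is a pair, its interval lies in $[u,v]$, and its gap is at most $\min(g,2\theta-g)\le\theta$. Folding repeatedly with the least admissible $\theta$ at least halves the width each time. The intervals therefore shrink to a point, denoted by $W(u,v)$.

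Let $u_0=(\inf A)_*$ and $v_0=\sup A$. Since $v_0-2r_0\in K$ lies below $\inf A$, the pair $(u_0,v_0)$ has width $2r_0$. For $k\ge1$ we have $S_k=[u_k,v_k]$, where
$$(u_1,v_1)=(v_0-r_0,\ u_0+r_0),\qquad (u_{k+1},v_{k+1})=T_{r_k}(u_k,v_k).$$
We call this sequence the *run*. The set $S_1$ consists of the optimal consensuses, and the universal solution is $w(A)=W(u_1,v_1)$. Directly from the definitions,
$$T_{r_0}(u_1,v_1)=T_{r_0}(u_0,v_0). \tag{2}$$
The Lipschitz constant of $w$ is
$$\Lambda(K)=\sup_{H(A,A')>0}\frac{\|w(A)-w(A')\|}{H(A,A')}.$$
Singletons show that $\Lambda(K)\ge1$.

**LEMMA 1.** *Let $(u,v)$ be a pair with gap $g$, and let $\theta$ be admissible.*

(a) *If $\theta\ge\|g\|$, then $T_\theta$ fixes $(u,v)$. If $v\wedge(u+\theta)\in K$, then $T_\theta$ preserves $u+v$ and replaces $g$ by $\min(g,2\theta-g)$.*

(b) *If $u$ and $v$ agree in some coordinate, then $w(\{u,v\})=W(u,v)$.*

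(c) *Let $K'\subseteq K$ be a reference set. A run in $K$ whose data and vectors all lie in $K'$ is also the run in $K'$. In particular, if $K'$ is a sublattice of $K$, then the runs from a pair or a finite subset of $K'$ are the same in $K$ and $K'$.*

*Proof.* Part (a) is checked coordinatewise. In (b), the gap $2r_0-g$ of $(u_1,v_1)$ has norm $2r_0$, so $r_1=r_0$ and (2) applies. For (c), a subdominant in $K$ that belongs to $K'$ is also the subdominant in $K'$. ∎

The proof of our first result uses the idea that a tropically nonsingular matrix witnesses dimension (Develin, Santos, and Sturmfels, 2005).

**PROPOSITION 1.** *Let $d=\dim K$. For every $A$, the set $S_d$ is a single point. If $d\ge2$, there is a two-element set $A$ for which $S_{d-1}$ is not a single point.*

*Proof.* Suppose that $r_0,\dots,r_{N-1}>0$. Put $w=w(A)$ and $z_k=v_k-r_k\in K$. For $k<N$, choose a coordinate $i_k$ in which $v_k-u_k$ equals $2r_k$. For all $l>k$,
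$$z_k\le u_l\le w\le v_l\le u_k+r_k,$$
and the two extreme vectors agree in coordinate $i_k$. Hence the $i_k$ are distinct, $z_k(i_k)=w(i_k)$, and $z_l(i_k)=w(i_k)-r_l$ for $l>k$.

Whenever $0<\lambda_0<\dots<\lambda_{N-1}<\min_{l<N}r_l$, the vector $\bigvee_{l<N}(z_l+\lambda_l)\in K$ therefore has $i_k$th coordinate $w(i_k)+\lambda_k$. So the projection of $K$ on these $N$ coordinates has nonempty interior. Thus $N\le d$, which gives $r_d=0$.

For the second assertion, let the projection of $K$ on a set $J$ of $d$ coordinates contain a neighborhood of $c$. For a small $\eta>0$ and each $j\in J$, choose $z_j\in K$ with projection $c+\eta e_j$. Put $z(\lambda)=\bigvee_{j\in J}(z_j+\lambda_j)$. If $\|\lambda\|<\eta/2$, then in coordinate $j\in J$ only the $j$th term attains the maximum. Fix such a $\lambda$ outside the finitely many hyperplanes on which two terms tie in some coordinate. Then the coordinates split into $d$ nonempty blocks $B_j$ with
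$$z(\lambda+\tau)=z(\lambda)+\sum_j\tau_j\mathbf 1_{B_j}$$
whenever $\max\tau-\min\tau$ is at most a small positive constant. These $\tau$ form a reference set closed under $\wedge$. By Lemma 1(c), every run in $\mathbb R^d$ from a finite set close enough to $0$ is thus reproduced in $K$.

In $\mathbb R^d$ take $A=\{-a,a\}$ with $a=\varepsilon(1,1-2^{-1},\dots,1-2^{1-d})$. Then $S_1$ is the box with half-widths $\varepsilon(0,2^{-1},\dots,2^{1-d})$. Each fold closes the widest side and leaves the others unchanged, so $r_{d-1}>0$. ∎

Our upper bounds on sensitivity need only metric information. A metric space $Y$ is *hyperconvex* if closed balls $B(x_i,\rho_i)$ have a common point whenever $|x_ix_j|\le\rho_i+\rho_j$ for all $i,j$ (Aronszajn and Panitchpakdi, 1956). A reference set is hyperconvex, with common point $\sup_i(x_i-\rho_i)$; compare Haettel (2023, Section 10).

Definition (1) makes sense in any hyperconvex $Y$. For $k\ge1$, the set $S_k$ is a nonempty intersection of balls. Indeed, the balls defining $S_k$ and the balls of radius $r_k$ centered in $S_k$ satisfy the pairwise condition. Moreover, $\operatorname{diam}S_1\le2r_0$ and $\operatorname{diam}S_{k+1}\le r_k$ for $k\ge1$, whence
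$$\operatorname{diam}S_k\le2^{1-k}\operatorname{diam}A\qquad(k\ge1). \tag{3}$$
All the balls used meet pairwise, so $\bigcap_{k\ge1}S_k$ is again a single point $w(A)$.

**PROPOSITION 2.** *Let $A,A'$ be nonempty bounded subsets of a hyperconvex space, and let $S_k,S'_k$ be their sequences* (1). *Then $H(S_k,S'_k)\le2F_k\,H(A,A')$ for all $k\ge1$.*

*Proof.* We use an observation of Sine (1989). Suppose that $S=\bigcap_iB(x_i,\rho_i)$ is nonempty, $t\ge0$, and $|zx_i|\le\rho_i+t$ for all $i$. Then $B(z,t)$ meets $S$, by hyperconvexity.

Put
$$a_k=\sup_{z\in S_k}\operatorname{dist}(z,S'_k),\qquad b_k=\sup_{z'\in S'_k}\operatorname{dist}(z',S_k),\qquad e_k=r_k-r'_k.$$
Comparing diameters gives $-b_k\le e_k\le a_k$.

Let $z\in S_{k+1}$. For each $z'\in S'_k$ we have $|zz'|\le r_k+b_k=r'_k+(b_k+e_k)$. If $k\ge1$, then also $z\in S_k$, so $z$ is within $\rho+a_k$ of the center of any ball of radius $\rho$ containing $S'_k$. Applying the observation to $S'_{k+1}$, and then exchanging $A$ and $A'$, we get $a_1\le b_0+e_0$ and $b_1\le a_0-e_0$. For $k\ge1$ we get
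$$a_{k+1}\le\max(a_k,\ b_k+e_k),\qquad b_{k+1}\le\max(b_k,\ a_k-e_k).$$

Let $M_k=\max(a_k,b_k)$ and $L_k=\min(a_k,b_k)$. Then $M_1+L_1\le2H(A,A')$ and $M_{k+1}\le M_k+L_k$. One of $e_k$ and $-e_k$ is nonpositive, so also $L_{k+1}\le M_k$. Hence $M_1,M_2\le2H(A,A')$, and $M_{k+1}\le M_k+M_{k-1}$ for $k\ge2$. ∎

The exponent $\alpha=\log2/\log(2\varphi)$ satisfies $(2\varphi)^\alpha=2$ and $(2\varphi)^{1-\alpha}=\varphi$.

**COROLLARY 1.** *Every reference set satisfies $\Lambda(K)\le2F_{\dim K}$. In any hyperconvex space, if $\operatorname{diam}A\le D$ and $H(A,A')\le\delta$ with $0<\delta\le D$, then*
$$|w(A)\,w(A')|\le4\,\delta^\alpha D^{1-\alpha}.$$

*Proof.* The first assertion combines Propositions 1 and 2. For the second, Proposition 2 and (3) bound the distance by $2F_k\delta+2^{1-k}D$. Choose $k\ge1$ with $(2\varphi)^{k-1}\le D/\delta<(2\varphi)^k$. Then $F_k\le(D/\delta)^{1-\alpha}$ and $2^{-k}\le(\delta/D)^\alpha$. ∎

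We turn to lower bounds. The plan is to prescribe the radii of a run by means of extra coordinates, in such a way that a small change of the data produces a large change of a late radius.

For $\rho\in\mathbb R^m$, set $h^{m+1}=0$ and define $h^k=h^k(\rho)\in\mathbb R^m$ for $k=m,\dots,1$ by
$$h^k_j=\begin{cases}0,&j<k,\\ \rho_j,&j\in\{k,k+1\},\\ \rho_k-h^{k+1}_j,&j\ge k+2.\end{cases}$$
These vectors depend linearly on $\rho$.

**LEMMA 2.** (a) *Suppose that $\rho_m>0$ and $\rho_k\ge2\rho_{k+1}$ for $k<m$. Then $0\le h^k\le\rho_k=h^k_k$ and $\min(h^k,\rho_k-h^k)=h^{k+1}$ for $k\le m$.*

(b) *If $\xi_{k+2}=\xi_k-\xi_{k+1}$ for $1\le k\le m-2$, then $h^k_j(\xi)=\xi_{k+1}$ for all $j>k$.*

*Proof.* Both parts follow by downward induction on $k$. In (a) we have $0\le h^{k+1}\le\rho_k/2$. For $j>k$, the numbers $h^k_j$ and $\rho_k-h^k_j$ are $h^{k+1}_j$ and $\rho_k-h^{k+1}_j$ in some order, so their minimum is $h^{k+1}_j$. For $j\le k$ the minimum is $0$. In (b), for $j\ge k+2$ we have $h^k_j=\xi_k-\xi_{k+2}=\xi_{k+1}$. ∎

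Thus, under the hypothesis of (a), a pair in $\mathbb R^m$ with gap $2h^1$ is folded successively with the radii $\rho_1,\dots,\rho_m$.

**LEMMA 3.** *Let $(u,v)$ be a pair in $K$. Let $\theta\ne\theta'$ be positive and admissible, let $\tau=|\theta-\theta'|$, and let $m\ge3$. There are $g,g'\in\mathbb R^{m+1}$ with the following properties.*

(i) *$0\le g,g'\le2^m(\theta+3\tau)-4\tau$.*

(ii) *The vectors $g,g'$ differ in only one coordinate, which is largest in both, and there they differ by $2\tau/F_{m-2}$.*

(iii) *For every $c\in\mathbb R^{m+1}$, the universal solutions of $\{(u,c),(v,c+g)\}$ and $\{(u,c),(v,c+g')\}$ in $K\times\mathbb R^{m+1}$ have $K$-components $W(T_\theta(u,v))$ and $W(T_{\theta'}(u,v))$, respectively.*

*Proof.* Let $\xi=(1,0,1,-1,2,-3,\dots)\in\mathbb R^m$ obey the recurrence of Lemma 2(b). Then $|\xi_k|\le|\xi_m|=F_{m-2}$ and $h^1(\xi)=(1,0,\dots,0)$. Put
$$\rho_k=2^{m-k}(\theta+3\tau)-3\tau,\qquad \rho'=\rho+(\theta'-\theta)\,\xi/\xi_m .$$
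We have $\rho_m=\theta$, $\rho'_m=\theta'$, $\rho_k-2\rho_{k+1}=3\tau$, and $\|\rho'-\rho\|\le\tau$. So both sequences satisfy Lemma 2(a). Set $g=(0,2h^1(\rho))$ and $g'=(0,2h^1(\rho'))$. Properties (i) and (ii) follow from Lemma 2(a) and linearity.

The leading zero of $g$ allows us to use Lemma 1(b), so it suffices to follow the folds of the pair $((u,c),(v,c+g))$. A fold acts on the two factors separately, with a common radius.

We claim that before the $k$th fold, for $k\le m$, the first factor is $(u,v)$ and the second has gap $(0,2h^k)$. If this holds for $k$, the radius is $\rho_k$, because $\|v-u\|\le2\theta\le2\rho_k$. For $k<m$ we even have $\rho_k\ge2\theta\ge\|v-u\|$, so the first factor is unchanged and the claim holds for $k+1$.

The $m$th fold replaces the first factor by $T_\theta(u,v)$ and closes the gap of the second. From then on the radii are determined by the first factor alone. The same argument applies to $\rho'$. ∎

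Two examples complete this section.

*Example 1* (the constant $2F_k$ is optimal for every $k$). Let $m=k+1$ and $\rho_j=3^{-j}$. Let $\xi=(0,1,-1,2,\dots)$ obey the recurrence of Lemma 2(b), so that $|\xi_{k+1}|=F_k$. For small $\delta>0$, both $\rho$ and $\rho'=\rho+2\delta\xi$ satisfy Lemma 2(a). In $\mathbb R^{m+1}$ put
$$a=(1,\ 1-h^1(\rho)),\qquad a'=(1+\delta,\ 1+\delta-h^1(\rho')).$$
Since $h^1(\xi)=(0,1,\dots,1)$, we have $\|a-a'\|=\delta$. For $A=\{\pm a\}$ and $A'=\{\pm a'\}$, the sets $S_k,S'_k$ are the boxes centered at $0$ with half-widths $(0,h^k(\rho))$ and $(0,h^k(\rho'))$. Their last half-widths differ by $2F_k\delta$.

*Example 2* (convex functions). Let $\mathscr C_p$ be the cone of sequences with $2x_j\le x_{j-1}+x_{j+1}$ for $1<j<p$. We show that
$$F_{p-6}/8\le\Lambda(\mathscr C_p)\le2F_p\qquad(p\ge7).$$
The upper bound is Corollary 1. In $\mathscr C_3$ take $u=(0,0,0)$ and $v=(0,2,4)$. Then
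$$T_2(u,v)=((0,0,2),(0,1,2)),\qquad T_3(u,v)=((0,0,1),(0,\tfrac32,3)).$$
The first pair folds to the point $(0,\frac12,2)$. The second folds to $((0,\frac12,2),(0,1,2))$ and then to the point $(0,\frac34,2)$.

Apply Lemma 3 in $\mathscr C_3\times\mathbb R^{p-3}\supseteq\mathscr C_p$, with $\theta=2$, $\theta'=3$, $m=p-4$, and $c=M(1,4,\dots,(p-3)^2)$. Both runs stay within a distance of $(0,0,0,c)$ that does not depend on $M$. The second differences of this vector at positions $3,\dots,p-1$ are at least $M$. For large $M$ the runs therefore lie in $\mathscr C_p$, and Lemma 1(c) applies. The data differ by $2/F_{p-6}$ and the solutions by at least $1/4$.

## 3. TREES AND ULTRAMETRICS

We treat ultrametrics within a larger class of cones. Let $\mathscr L$ be a *closure system* on the finite set $\Omega$ of coordinates, by which we mean a family of subsets that contains $\varnothing$ and $\Omega$ and is closed under intersection. Write $\operatorname{cl}$ for its closure operator and $[x\le t]$ for $\{e\in\Omega:x_e\le t\}$. Then
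$$K(\mathscr L)=\{x\in\mathbb R^\Omega:[x\le t]\in\mathscr L\text{ for all }t\}$$
is a reference set, with $[x_*\le t]=\operatorname{cl}[x\le t]$. Consequently
$$[x\vee y\le t]=[x\le t]\cap[y\le t],\qquad[x\sqcap y\le t]=\operatorname{cl}\bigl([x\le t]\cup[y\le t]\bigr). \tag{4}$$
The set $K(\mathscr L)$ is the union of one polyhedral cone for each maximal chain of $\mathscr L$. Its dimension is the greatest length of a chain.

If $\Omega$ is the set of two-element subsets of $\{1,\dots,n\}$ and $\mathscr L$ consists of the equivalence relations, we obtain the cone $\mathscr U_n$ of dimension $n-1$. Its nonnegative elements are the ultrametrics. Since $r_1\le r_0$, we always have $u_2\ge u_0$, so the universal solution of a set of ultrametrics is an ultrametric.

A *pentagon* in $\mathscr L$ consists of members $O\subsetneq P\subsetneq Q\subsetneq I$ and $O\subsetneq R\subsetneq I$ with $Q\cap R=O$ and $\operatorname{cl}(P\cup R)=I$. Removing $O$ from these five sets gives a closure system $\mathscr N$ on $I\setminus O$. Let $\langle a,b,c\rangle$ denote the vector equal to $a$ on $P\setminus O$, to $b$ on $Q\setminus P$, and to $c$ on $I\setminus Q$.

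**LEMMA 4.** *In $K(\mathscr N)$ let $u=\langle0,1,2\rangle$, and let $v$ equal $3$ on $R\setminus O$ and $4$ elsewhere. Then $(u,v)$ is a pair of width $4$, and*
$$W(T_2(u,v))=\langle2,\tfrac52,\tfrac52\rangle,\qquad W(T_3(u,v))=\langle2,2,\tfrac52\rangle.$$

*Proof.* The width is attained on $P\setminus O$. By (4),
$$T_2(u,v)=(\langle2,2,2\rangle,\langle2,3,3\rangle),\qquad T_3(u,v)=(\langle1,1,2\rangle,\langle3,3,3\rangle).$$
The vectors $\langle a,b,c\rangle$ with $a\le b\le c$ form a reference set closed under $\wedge$. By Lemma 1(a) and (c), each of the two pairs therefore shrinks to its mean. ∎

**PROPOSITION 3.** *Suppose that $\mathscr L$ contains a pentagon, together with chains from $\varnothing$ to $O$ and from $I$ to $\Omega$ of total length $s\ge4$. Then there are $x,y,y'\in K(\mathscr L)$ with*
$$\|y-y'\|=2/F_{s-3},\qquad\|w(\{x,y\})-w(\{x,y'\})\|\ge\tfrac12 .$$
*In particular, $\Lambda(K(\mathscr L))\ge F_{s-3}/4$.*

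*Proof.* The pentagon and the two chains form a sublattice $\mathscr L'$ of $\mathscr L$. By (4), $K(\mathscr L')$ is a sublattice of $K(\mathscr L)$. Let $B_1,\dots,B_s$ be the successive differences of the chains, in increasing order, the first $\ell$ of them making up $O$.

A vector belongs to $K(\mathscr L')$ exactly when it has a constant value $\lambda_j$ on each $B_j$, its restriction $z$ to $I\setminus O$ lies in $K(\mathscr N)$, and
$$\lambda_1\le\dots\le\lambda_\ell\le z\le\lambda_{\ell+1}\le\dots\le\lambda_s. \tag{5}$$
Since $K(\mathscr N)$ contains the constants, condition (5) is preserved by the join and the meet of $K(\mathscr N)\times\mathbb R^s$. So $K(\mathscr L')$ is also a sublattice of this product. By Lemma 1(c), runs starting from pairs or finite subsets of $K(\mathscr L')$ may be computed in the product.

Apply Lemma 3 to the pair of Lemma 4, with $\theta=2$, $\theta'=3$, and $m=s-1$. Then $0\le g,g'\le5\cdot2^m-4$. By property (ii), we may order the $s$ extra coordinates so that $g$ and $g'$ are both nondecreasing and differ only in the last one. Let $c_j=-5\cdot2^m$ for $j\le\ell$, and $c_j=4$ for $j>\ell$. The vectors
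$$x=(u,c),\qquad y=(v,c+g),\qquad y'=(v,c+g')$$
satisfy (5). By Lemmas 3 and 4, the two universal solutions differ by $\frac12$ on $Q\setminus P$. ∎

**COROLLARY 2.** *The worst-case number of steps in $\mathscr U_n$ is $n-1$. For $n\ge8$,*
$$F_{n-7}/4\le\Lambda(\mathscr U_n)\le2F_{n-1}.$$
*The lower bound is realized by three ultrametrics $x,y,y'$ with values in $[0,5\cdot2^{n-5}]$, where $y$ and $y'$ differ only in the common distance from the point $n$ to the other points. The set $\{3,4\}$ is a cluster of $w(\{x,y'\})$ but not of $w(\{x,y\})$.*

*Proof.* The number of steps and the upper bound follow from Proposition 1 and Corollary 1. For the lower bound take
$$O=\varnothing,\qquad P=\{12\},\qquad Q=\{12,34\},\qquad R=\{13,24\},$$
and let $I$ consist of all pairs in $\{1,2,3,4\}$. Let $B_j$ consist of the pairs joining $j+4$ to smaller points. Then $\ell=0$ and $s=n-4$, and we use the construction of Proposition 3. Both solutions lie above $x$, so the points $5,\dots,n$ are at distance at least $4$ from the first four. The assertion on clusters now follows from Lemma 4. ∎

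For instance, let $n=8$. The points $5,6,7,8$ join the hierarchy at heights $4,4,4,4$ in $x$, at heights $4,18,34,38$ in $y$, and at heights $4,18,34,40$ in $y'$. The first three folds of the pairs $(x,y)$ and $(x,y')$ have radii $17,7,2$ and $18,7,3$, respectively.

A subdominant in $\mathscr U_n$ takes $O(n^2)$ operations. For finite $A$, the universal solution can thus be found in time $O(n^3+n^2|A|)$, whereas the bound of $p$ steps gives $O(n^4+n^2|A|)$.

Now let $\mathscr T_{a,r}$ be the set of symmetric functions $f$ on $n$ points that satisfy the four-point condition for distinct points and have prescribed values $f(a,i)=r(i)$ at a base point $a$. By Lemma 1 of Chepoi and Fichet (2000), the four-point condition holds exactly when $f(i,j)-r(i)-r(j)$, restricted to $i,j\ne a$, belongs to $\mathscr U_{n-1}$. So $\mathscr T_{a,r}$ is a shifted copy of $\mathscr U_{n-1}$. Its worst-case number of steps is $n-2$, and for $n\ge9$,
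$$F_{n-8}/4\le\Lambda(\mathscr T_{a,r})\le2F_{n-2}.$$

The same examples determine the modulus of continuity. Let $\omega(\delta)$ be the supremum of $\|w(A)-w(A')\|$ over all $n$ and all nonempty sets $A,A'$ of ultrametrics on $n$ points with values in $[0,1]$ and $H(A,A')\le\delta$.

**COROLLARY 3.** *For $0<\delta\le1$,*
$$\tfrac1{80}\,\delta^\alpha\le\omega(\delta)\le4\,\delta^\alpha .$$
*The lower bound is realized by two-element sets of ultrametrics on $O(\log(2/\delta))$ points.*

*Proof.* The upper bound is Corollary 1 with $D=1$. For the lower bound, let $m\ge3$ be least with $(2\varphi)^{1-m}\le\delta$. Then $\delta\le(2\varphi)^{3-m}$, that is, $\delta^\alpha\le2^{3-m}$.

Take $n=m+5$ in Corollary 2 and divide $x,y,y'$ by $5\cdot2^m$. This divides the universal solutions by the same factor. The data now differ by
$$\frac{2}{5\cdot2^mF_{m-2}}\le\tfrac25\,\varphi^4(2\varphi)^{-m}\le(2\varphi)^{1-m}\le\delta,$$
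while the solutions differ by at least $2^{-m}/10\ge\delta^\alpha/80$. ∎

In particular, the exponent in Corollary 1 cannot be increased.

## 4. STABLE SOLUTIONS

We finally ask for which reference sets the universal solution is well behaved. If unrelated coordinates may be added to the data, there are only two possibilities.

**PROPOSITION 4.** *Let $K$ be a reference set of dimension $d$. If*
$$W(T_\theta(u,v))=W(u,v)\quad\text{for all pairs }(u,v)\text{ and all admissible }\theta, \tag{6}$$
*then $w(A)=W(u_0,v_0)$, and $\Lambda(K\times\mathbb R^s)=1$ for all $s\ge0$. Otherwise there is $c>0$ such that*
$$c\,\varphi^s\le\Lambda(K\times\mathbb R^s)\le2F_{d+s}\qquad\text{for all }s\ge0.$$

*Proof.* Suppose that (6) fails for $(u,v)$ and $\theta'$. Then $u\ne v$, and the equality in (6) holds by definition for $\theta=\|v-u\|/2$. Lemma 3 gives $\Lambda(K\times\mathbb R^{m+1})\ge c'F_{m-2}$ for $m\ge3$, with $c'>0$ independent of $m$. Small values of $s$ are covered by $\Lambda\ge1$. The upper bound is Corollary 1.

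Now assume (6). For a pair in $K\times\mathbb R^s$, consider the point formed by $W$ of the first factor and the mean of the second. It lies in the interval of the pair and is unchanged by admissible folds, so it is the value of $W$ in the product. Hence the product also satisfies (6), and it suffices to treat $s=0$.

Take two pairs of width at most $D$ whose corresponding endpoints are at most $\delta$ apart. Apply to both the folds $T_{D/2},T_{D/4},\dots$, all of which are admissible. For fixed $\theta$ the map $T_\theta$ is nonexpansive. After $k$ folds the endpoints are therefore still at most $\delta$ apart, the widths are at most $2^{-k}D$, and the values of $W$ have not changed. Letting $k\to\infty$ shows that $W$ is nonexpansive.

By (2) and (6), $w(A)=W(u_0,v_0)$. Both $u_0$ and $v_0$ are nonexpansive functions of $A$, so $\Lambda(K)=1$. ∎

A stable optimal rule exists for every $K$. It is an instance of the usual device of averaging and then retracting (compare Lang, 2013, Section 2), with the subdominant as the retraction. Put
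$$\mu(x,y)=\bigl(\tfrac12(x+y)\bigr)_* .$$
Recall that $K$ is *modular* if $a\le c$ implies $a\vee(b\sqcap c)=(a\vee b)\sqcap c$.

**PROPOSITION 5.** *For every reference set $K$, the vector $\mu(u_0,v_0)$ is an optimal consensus of $A$ and a nonexpansive function of $A$. If $K$ is modular, then* (6) *holds and $w(A)=\mu(u_0,v_0)$.*

*Proof.* Taking subdominants in $v_0-r_0\le\frac12(u_0+v_0)\le u_0+r_0$ shows that $\mu(u_0,v_0)\in S_1$. It is obtained from $A$ by composing nonexpansive maps.

Let $K$ be modular, let $x,y\in K$, and let $t\ge0$. Put $a=x-t\le a'=x+t$ and $b=y-t\le b'=y+t$. Two applications of the modular law give
$$(a'\vee b)\sqcap(a\vee b')=b\vee\bigl(a'\sqcap(a\vee b')\bigr)=a\vee b\vee(a'\sqcap b')=\bigl((x\vee y)-t\bigr)\vee\bigl((x\sqcap y)+t\bigr).$$

For $z\in K$, the inequality $z\le\mu(x,y)$ is equivalent to $z\le(x+t)\vee(y-t)$ for all real $t$. By the identity just proved, this is equivalent to
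$$z\le((x\vee y)-t)\vee((x\sqcap y)+t)\qquad\text{for all }t\ge0.$$
Negative values of $t$ may be included, since they give weaker conditions than $t=0$. Hence $\mu(x,y)=\mu(x\vee y,x\sqcap y)$.

Taking $x=u$ and $y=v-\theta$, we obtain
$$\mu(T_\theta(u,v))=\mu\bigl(x\vee y,(x\sqcap y)+\theta\bigr)=\mu(x,y)+\tfrac\theta2=\mu(u,v).$$
As $\mu(u,v)\in[u,v]$, it follows that $W=\mu$ on pairs. This proves (6), and Proposition 4 gives the formula for $w(A)$. ∎

For the cones of Section 3 the converse holds. When $\mathscr L$ is the lattice of flats of a loopless matroid, $K(\mathscr L)$ is the cone of matroid ultrametrics of Ardila (2004), and no extra coordinates are needed.

**COROLLARY 4.** (a) *A closure system $\mathscr L$ satisfies $\Lambda(K(\mathscr L)\times\mathbb R^s)=1$ for all $s$ if and only if the lattice $\mathscr L$ is modular.*

(b) *Let $\mathscr L$ be the lattice of flats of a loopless matroid of rank $d$. If $\mathscr L$ is modular, then $\Lambda(K(\mathscr L))=1$. If it is not modular and $d\ge7$, then*
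$$F_{d-6}/4\le\Lambda(K(\mathscr L))\le2F_d .$$

*Proof.* (a) Modularity is self-dual, so by (4) it passes from $\mathscr L$ to $K(\mathscr L)$. Propositions 4 and 5 then apply.

A nonmodular lattice contains a pentagon (Birkhoff, 1967). Extend both vectors of Lemma 4 by $0$ on $O$ and by $4$ outside $I$. They satisfy (5), so their runs may be computed in the product, where the added coordinates have gap $0$. By Lemma 4, condition (6) fails.

(b) In view of (a), Corollary 1, and Proposition 3, it suffices to find, in a nonmodular $\mathscr L$, a pentagon for which $[O,I]$ has rank $3$. This is a standard fact of lattice theory, and we include a proof.

Let $[O,I]$ be a nonmodular interval of least rank $k$, and measure ranks from $O$. A finite lattice that is both upper and lower semimodular is modular (Birkhoff, 1967), and $[O,I]$ is upper semimodular. So it contains distinct elements $Q,R$, covered by a common element, that do not cover $Q\cap R$. By minimality, that common element is $I$ and $Q\cap R=O$. In particular $k\ge3$. Choose $P\subseteq Q$ of rank $1$. Then $O,P,Q,R,I$ is a pentagon.

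Suppose that $k\ge4$. Choose $R'\subseteq R$ of rank $k-2$, and put $J=\operatorname{cl}(P\cup R')$, which has rank $k-1$. The intervals $[P,I]$ and $[O,J]$ are modular by minimality. In the first, $Q\cap J$ has rank at least $k-2$. In the second, $(Q\cap J)\cap R'$ then has rank at least
$$2(k-2)-(k-1)=k-3\ge1.$$
This contradicts $Q\cap R=O$. ∎

We do not know whether (6) forces modularity for arbitrary reference sets.
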